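\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\x}{{\bf x}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Ot}{\tilde O}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\allowdisplaybreaks

\begin{document}

\title{Fundamental Limits of Reconstructing a Random Genome and Its Reads from $k$-mer Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sequencing pipelines replace the reads by a table of $k$-mer counts. We ask when this step loses nothing. In our model, a uniformly random circular genome of length $G$ is sampled by error-free reads of a common length $L\le G^{2/3}$. The number of reads is Poisson with mean $N=O(G)$, and the depth $c$ is large enough for every $k$-mer to be seen. We determine the feasibility region of this model to first order. Inside it, a polynomial-time algorithm recovers the genome and every read from the counts alone. Outside it, no estimator recovers the genome. For $L=\bar L\log G$ with $\bar L>2$ and $N\le G$, the critical value of $k$ is $\log G$, where logarithms are to the base of the alphabet size. This is half of what is needed when the $k$-mers of the genome are given with their exact multiplicities. For polynomially long reads, the critical value is $\log(G\max(1,L/c^{3/2}))$. The gain comes from the sampling noise: every read raises the counts where it starts and lowers them a fixed distance later.
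\end{abstract}

\section{Introduction}

Genome assembly from length-$k$ substrings, or $k$-mers, is limited by repeats \cite{ukkonen}. A uniformly random genome of length $G$ is determined by its $k$-mers and their multiplicities when $k$ exceeds roughly $2\log G$, and not below that value \cite{dyer,arratia}. The same threshold governs the read length in shotgun sequencing, and the standard analysis of $k$-mer based assemblers imposes it on $k$ as well \cite[Sec.~2.4.2]{mbt}. Assemblers that use a smaller $k$ return to the reads in order to resolve the repeats \cite{pevzner,bbt}.

Levick and Shomorony \cite{ls} asked when passing from reads to $k$-mers preserves the information in the reads. They studied independent random sequences of a common length, and found that the length constraint can resolve many repeats. Reads of one genome, however, are far from independent. At the depths needed for assembly, a typical $k$-mer lies in $\Omega(\log G)$ reads. The \emph{set} of $k$-mers is then a function of the genome alone, so anything more that is known about the reads must be in the \emph{counts}.

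In this work, we characterize what the counts determine. We consider a uniformly random genome and $O(G)$ error-free reads of a common length $L\le G^{2/3}$ that cover all of its $k$-mers. The counts look like noisy versions of the multiplicities, which suggests that $k>2\log G$ is still required. We show that it is not. For reads of logarithmic length that are long enough for assembly and number at most $G$ on average, the counts determine the genome and all the reads once $k\ge(1+\ep)\log G$. For $k\le(1-\ep)\log G$, there are too few tables to describe the genome. For polynomially long reads, the threshold depends on the depth, as shown in Figure~\ref{fig:region}. Both statements are cases of one theorem with matching inner and outer bounds.

\begin{figure}[b]
\centering
\begin{tikzpicture}[x=0.95cm,y=1.55cm,font=\footnotesize]
\fill[blue!15] (0,1.6)--(4,1)--(6,1)--(6,2.4)--(0,2.4)--cycle;
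\fill[red!15] (0,1.6)--(4,1)--(6,1)--(6,0.5)--(0,0.5)--cycle;
\draw[thick] (0,1.6)--(4,1)--(6,1);
\draw[dashed] (0,2)--(6,2);
\draw[dotted] (0,1)--(4,1)--(4,0.5);
\draw[->] (0,0.5)--(6.3,0.5) node[right]{$\delta$};
\draw[->] (0,0.5)--(0,2.55) node[left]{$\beta$};
\node[left] at (0,1) {$1$};
\node[left] at (0,1.6) {$1+\gamma$};
\node[left] at (0,2) {$2$};
\node[below] at (0,0.5) {$0$};
\node[below] at (4,0.5) {$2\gamma/3$};
\node[below] at (6,0.5) {$\gamma$};
\node at (3,2.2) {no repeats};
\node at (3.7,1.65) {genome and reads recovered};
\node at (2,0.75) {genome not recoverable};
\end{tikzpicture}
\caption{Feasibility for read length $G^\gamma$ with $0<\gamma<2/3$, depth $G^{\delta+o(1)}$, and $k=\beta\log G$. Exact multiplicities suffice only above the dashed line.}
\label{fig:region}
\end{figure}

The mechanism is the common length, as in \cite{ls}. Along the genome, the count steps up where a read starts and steps down a fixed distance later. The noise at one location thus has an echo at another. If the echo lies beyond a repeat, it identifies the correct exit from that repeat.

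\noindent{\bf Related work:}
For $n^\alpha$ independent binary sequences of length $n$ and $k=\beta\log n$, \cite{ls} proves feasibility for $\beta>\max(2\alpha+1,\alpha+2)$ and infeasibility for $\beta<\max(2\alpha+1,\alpha+\frac32)$. The value $\log G$ has been reached by changing the problem, either with gapped probes \cite{preparata} or by coding the sequence \cite{elishco}. Here the $k$-mers are contiguous and the genome is uncoded. Other representations retain read information by adding data, such as $k$-mer coordinates \cite{karasikov} or vertices of variable length \cite{bankevich}.

Counts are commonly used to estimate multiplicities \cite{medvedev}, and to pair the branches at a repeat that have similar coverage \cite{nurk}. We use the second idea in Section~\ref{sec:deep}. There the echo supplies distance information of the kind that is usually obtained from mate pairs \cite{paired}. We are not aware of an earlier threshold for recovering overlapping reads from their $k$-mer counts.

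\section{Problem Setting and Main Results}

Fix an alphabet size $q\ge2$, and let $\log$ have base $q$. The genome $\x=(x_t)_{t\in\Z_G}$ has i.i.d.\ uniform letters. At each position $t$, a number $S_t$ of reads $x_t\cdots x_{t+L-1}$ start. The $S_t$ are i.i.d.\ Poisson with mean $\lambda=N/G$ and are independent of $\x$. As in \cite{ls}, we count $(k+1)$-mers, so that $k$-mers are the nodes of the de Bruijn graph. Write
\[
v_t=x_t\cdots x_{t+k-1},\qquad u_t=x_t\cdots x_{t+k}.
\]
A read contains $w=L-k$ of the $u_t$. The number of reads covering the $(k+1)$-mer at $t$ is $C_t=S_{t-w+1}+\dots+S_t$, and its mean $c=\lambda w$ is the \emph{depth}. We observe only the table
\begin{equation}\label{eq:table}
Y(u)=\sum_{t:\,u_t=u}C_t .
\end{equation}

The parameters $N,L,k$ are known functions of $G$, and $G\to\infty$. Throughout, we assume that for some constant $\Lambda$,
\begin{equation}\label{eq:assume}
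1\le N\le\Lambda G,\qquad L\le G^{2/3},\qquad Ne^{-c}\to0 .
\end{equation}
The last condition is the Lander--Waterman condition \cite{lander} for all $(k+1)$-mers to be covered. For large $G$, \eqref{eq:assume} gives $N=cG/w\ge G^{1/3}$, and hence
\begin{equation}\label{eq:basic}
c\ge\ln N\ge\tfrac13\ln G,\qquad w=\Omega(\log G).
\end{equation}

\begin{definition}
The parameters are \emph{feasible} if some function of $Y$ equals $(x_t,S_t)_{t\in\Z_G}$, up to rotation, with probability tending to $1$.
\end{definition}

Feasibility thus means that the genome and the multiset of reads are both recovered. Let
\[
H=-\log\sum_{j\ge0}\Pr(S_0=j)^2,\qquad h=\min(1,H),
\]
and define the two margins
\begin{align*}
\mu_1&=k-\log\big(G\max(1,L/c^{3/2})\big),\\
\mu_2&=k+hw-2\log G .
\end{align*}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and fix $\ep>0$.
\begin{itemize}
\item If $\min(\mu_1,\mu_2)\ge\ep\log G$, the parameters are feasible, with an algorithm that runs in time polynomial in $G$.
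\item If $\min(\mu_1,\mu_2)\le-\ep\log G$, every estimator recovers $\x$ up to rotation with probability tending to $0$.
\end{itemize}
\end{theorem}

The region is simple in the two natural scalings.

\begin{corollary}\label{cor}
Assume \eqref{eq:assume} and let $k\sim\beta\log G$.
\begin{enumerate}
\item[(a)] Let $L\sim\bar L\log G$, and suppose that $N\le G$ or $q=2$. The parameters are feasible if $\beta>1$ and $\bar L>2$. They are infeasible if $\beta<1$ or $\bar L<2$.
\item[(b)] Let $L=G^{\gamma+o(1)}$ and $c=G^{\delta+o(1)}$ with $0\le\delta<\gamma$. The parameters are feasible if $\beta>1+\max(0,\gamma-\frac32\delta)$, and infeasible under the reverse strict inequality.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We have $q^{-H}=e^{-2\lambda}\sum_j\lambda^{2j}/j!^2\le e^{-2\lambda+\lambda^2}$. Also, $H$ is nondecreasing in $\lambda$, because convolution with a probability distribution does not increase the $\ell_2$ norm. Hence
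\begin{equation}\label{eq:h}
h\ge\min(1,\lambda/\ln q)\quad\text{if $\lambda\le1$ or $q=2$.}
\end{equation}
In (a), $N=\Theta(G)$, so \eqref{eq:basic} and \eqref{eq:h} give
\[
\min(L,\,k+\log G-O(1))\le k+hw\le L.
\]
In (b), $\lambda\to0$ and $hw\ge c/\ln q\ge\log N$. If $\delta>0$, then $hw/\log G\to\infty$. If $\delta=0$, then $\mu_2\ge\mu_1-o(\log G)$. In both cases only $\mu_1$ matters.
\end{IEEEproof}

The condition $\bar L>2$ in (a) is needed even when the reads themselves are available \cite{mbt}.

Section~\ref{sec:free} treats the case without repeats. Sections~\ref{sec:inner} and~\ref{sec:outer} prove the two parts of Theorem~\ref{thm:main}. We set $\ell=\lceil\ln^2G\rceil$, write $\Ot$ for bounds that hide a constant power of $\ell$, and write w.h.p.\ for ``with probability tending to $1$.'' Constants may depend on $q$, $\Lambda$ and $\ep$.

\section{Repeat-Free Region}\label{sec:free}

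We begin with two facts that are used throughout. The first is standard. A \emph{window} is an interval of letter positions.

\begin{lemma}\label{lem:fresh}
Take two different windows of the same length, less than $G/2$, and a subset $F$ of one of them. Given all letters outside $F$, the windows spell the same word with probability at most $q^{-|F|}$.
\end{lemma}

\begin{IEEEproof}
Equality requires $x_y=x_{y+d}$ for all $y\in F$, where $d\neq0$ is the shift between the windows. Every orbit of $y\mapsto y+d$ leaves $F$, so these equations determine the letters in $F$.
\end{IEEEproof}

In particular, w.h.p.\ no word of length $\lceil3\log G\rceil$ occurs twice in $\x$.

\begin{lemma}\label{lem:zero}
W.h.p., for every $t$ we have $C_t>0$ and $S_t\le\ell$, and $S$ vanishes at one of $t,t+w,\dots,t+(\ell-1)w$.
\end{lemma}

\begin{IEEEproof}
If some $C_t$ is zero, then either there are no reads, or some read start is followed by $w$ positions without one. This has probability at most $e^{-N}+Ne^{-c}$. The other two claims fail with probability at most $G\Lambda^\ell/\ell!$ and $G(1-e^{-\Lambda})^\ell$.
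\end{IEEEproof}

The common read length enters through the identity
\begin{equation}\label{eq:delta}
\Delta_t:=C_t-C_{t-1}=S_t-S_{t-w}.
\end{equation}
If $\Delta$ is known on $\ell$ consecutive terms of a progression with step $w$, then $S$ is known there up to an additive constant. By Lemma~\ref{lem:zero} its minimum is zero, which fixes the constant. We call this the \emph{minimum rule}.

The de Bruijn graph has an edge from the prefix to the suffix of each $u$ with $Y(u)>0$. By Lemma~\ref{lem:zero}, its edges are exactly the $u_t$. If no $k$-mer is repeated, the graph is a cycle that spells $\x$, we have $Y(u_t)=C_t$, and the minimum rule gives $S$. This proves feasibility for $k>3\log G$.

\section{Inner Bound to Feasibility Region}\label{sec:inner}

Assume that $\min(\mu_1,\mu_2)\ge\ep\log G$ with $\ep\le1$, and that $k\le3\log G$. Since $w/c^{3/2}=1/(\lambda\sqrt c)$,
\begin{gather}
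q^k\ge G^{1+\ep}\max\big(1,\,1/(\lambda\sqrt c)\big),\label{eq:c1}\\
L\ge k+hw\ge(2+\ep)\log G.\label{eq:c2}
\end{gather}
We call the sampling \emph{shallow} if $c\le G^{\ep/4}$, and \emph{deep} otherwise. Put $\rho=3\ell^2w$ in the shallow case and $\rho=\ell$ in the deep case. In both cases, \eqref{eq:c1} gives, for large $G$,
\begin{equation}\label{eq:rho}
G\rho q^{-k}\le G^{-\ep/2}.
\end{equation}
We first describe the graph at scale $\rho$. We then recover $\x$ in each case, and finally recover $S$.

\subsection{Arcs and junctions}

A \emph{match} is a pair $s\ne t$ with $v_s=v_t$, and a position is \emph{repeated} if it belongs to a match. If $t$ is not repeated, then $u_{t-1}$ and $u_t$ each occur once, so their counts give $C_t$ and $\Delta_t$. The next two lemmas are proved in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:sparse}
Let $B\subset\Z_G$ be a deterministic set with $|B-B|=\Ot(\rho)$. W.h.p., the repeated positions in every translate of $B$ are covered by $O(1)$ intervals of length $2k$.
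\end{lemma}

Group consecutive repeated positions together when they are at most $\rho$ apart. The interval spanned by a group is a \emph{site}. Applying Lemma~\ref{lem:sparse} to an interval of length $\ell\rho$ shows that sites have length $O(\rho)$, and that every such interval meets $O(1)$ sites. A \emph{junction} is a connected component of sites, where two sites are adjacent if a match joins them. Its graph is the union of the walks that the genome traces within these sites.

\begin{lemma}\label{lem:junction}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] Every junction has $O(1)$ sites.
\item[(ii)] The positions of a junction can be given integer \emph{columns} that increase by one along each site and agree on every match.
\item[(iii)] In the graph of a junction, there is at most one directed path from any node to any other.
\item[(iv)] The repeated positions of a site $A$ form $O(1)$ intervals. If $d(A)$ is the number of these positions, then
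\[
\sum_Aq^{d(A)}\le G^{2+\ep/4}q^{-k}.
\]
\end{enumerate}
\end{lemma}

By (iv) and \eqref{eq:c2}, every site has $d(A)<w$.

The path from the last node of one site to the first node of the next is an \emph{arc}. The decoder can recognize the arcs as the maximal unbranched paths with more than $\rho$ edges. Indeed, the ends of an arc are branching nodes, and an unbranched path of this length is traversed only once, since no long word occurs twice. Deleting the arcs leaves the graphs of the junctions.

A \emph{passage} consists of an arc entering a junction, a directed path through the junction, and an arc leaving it. If the first arc precedes site $A$ in the genome and the second follows site $A'$, we call it the passage from $A$ to $A'$. By (iii), its two arcs determine it. It is \emph{true} if $A=A'$, and \emph{false} otherwise. Each arc begins $O(1)$ passages, and to recover $\x$ it suffices to find the true one.

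\subsection{Shallow sampling}

Arcs are longer than $3\ell^2w$, so the minimum rule gives $S$ in the interior of every arc. Consider a passage from $A$ to $A'$. Let $y_1,\dots,y_n$ consist of the last $w$ edges of its first arc, its path through the junction, and between $2w$ and $3w$ edges of its second arc, where $n=(J+1)w$ for an integer $J$. For the first and last $w$ indices $i$, let $\hat S_i$ be the known value of $S$ at the position of $y_i$. For $1\le r\le w$, the decoder computes
\[
\sigma_r=\hat S_r-\hat S_{r+Jw}+\sum_{j=1}^{J}\big(Y(y_{r+jw})-Y(y_{r+jw-1})\big).
\]
It splits $\{1,\dots,w\}$ into $M=\lceil\sqrt{\ln G}\rceil$ intervals of nearly equal length. The \emph{score} of the passage is the total length of those intervals on which $\sigma$ vanishes identically. For each arc, the decoder chooses the passage of highest score.

For the true passage, the sum telescopes by \eqref{eq:delta}, and $\sigma_r=0$ unless one of the edges in the sum occurs more than once in the genome. By Lemma~\ref{lem:junction}(iv), the exceptional $r$ lie in $O(1)$ intervals of total length at most $d(A)+O(1)$. The true score is therefore at least
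\begin{equation}\label{eq:score}
w-d(A)-O(w/M).
\end{equation}

Now condition on $\x$, and let $A'\ne A$. In the following calculation, $\hat S$ denotes the actual values of $S$. Extend each site of the junction by $3w$ positions on both sides. The extended sites are disjoint. Shift the columns so that $y_i$ starts in column $i$. Let $S^B_i$ be the value of $S$ in column $i$ of the extended site $B$, and let $I_i$ be the set of extended sites that contain the edge $y_i$. By (iii), each site belongs to $I_i$ for an interval of values of $i$. Hence $I_i=I_{i-1}$ with $O(1)$ exceptions, and when this equality holds,
\[
Y(y_i)-Y(y_{i-1})=\sum_{B\in I_i}(S^B_i-S^B_{i-w}).
\]
Since $I_r=\{A\}$ and $I_{r+Jw}=\{A'\}$, for all but $O(1)$ values of $r$ we obtain
\[
\sigma_r=\sum_{j=0}^{J-1}\sum_B\big(\one_{B\in I_{r+jw}}-\one_{B\in I_{r+(j+1)w}}\big)S^B_{r+jw}.
\]
Different values of $r$ involve disjoint sets of variables, so these $\sigma_r$ are independent. The coefficients of $A$ sum to $1$ and those of $A'$ sum to $-1$. Thus some coefficient equals $1$ and another equals $-1$. Conditioning on the remaining variables and using the Cauchy--Schwarz inequality,
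\[
\Pr(\sigma_r=0\mid\x)\le\max_z\Pr(S_0-S_1=z)\le q^{-h}.
\]
There are at most $2^M$ choices of the intervals that contribute to the score. As $h\le1$, the false passage reaches \eqref{eq:score} with probability at most $2^Mq^{d(A)-(1-o(1))hw}$. By Lemma~\ref{lem:junction}(iv) and \eqref{eq:c2}, the sum over all false passages is at most
\[
G^{2+\ep/4+o(1)}\,q^{-k-(1-o(1))hw}\to0 .
\]
Hence $\x$ is recovered w.h.p.

\subsection{Deep sampling}\label{sec:deep}

A read may now span polynomially many repeats, and arcs may be too short for the minimum rule. We resolve most repeats by continuity of the counts, and then place the resulting pieces using their echoes. Let
\[
b=\lceil G^{\ep/8}/\lambda\rceil,\qquad\theta=Gbq^{-k}/\sqrt c .
\]
Then $\ell^2\ll b\ll w/\ell$, and $\theta=O(G^{-7\ep/8})$ by \eqref{eq:c1}.

A passage is \emph{admissible} if the counts on the last edge of its first arc and the first edge of its second arc differ by at most $\ell^3$. Sites have length $O(\ell)$ and $|\Delta_t|\le\ell$, so true passages are admissible. A site is a \emph{break} if the arc preceding it begins more than one admissible passage. By following the only admissible passage at all other sites, the decoder obtains the stretches of the genome between consecutive breaks, which we call \emph{contigs}. If there are no breaks, we are done.

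An \emph{itinerary} is a sequence of at least two arcs in which consecutive arcs form admissible passages. Its length is the number of edges traversed between its first and last arcs. The following lemma is proved in Appendix~\ref{app:deep}.

\begin{lemma}\label{lem:deep}
There is a constant $K$ such that w.h.p.:
\begin{enumerate}
\item[(a)] every set $R_t=\{t+i+jw:0\le i<\ell b,\ 0\le j<\ell\}$ meets at most $K$ breaks;
\item[(b)] if an itinerary of length at most $\ell b$ has only true passages, then no other itinerary with at most $K$ false passages has the same first arc, last arc and length.
\end{enumerate}
\end{lemma}

To test whether $t=s+w$, we average
\begin{equation}\label{eq:echo}
\Delta_{s+i}\,\Delta_{t+i}\,(\Delta_{t+i}-1)
\end{equation}
over those $0\le i<b$ for which neither $s+i$ nor $t+i$ lies in a site, and accept if the average exceeds $\lambda$. The set of these $i$ depends only on $\x$. It has at least $b/2$ elements, since sites occupy $O(\ell)$ of any $\ell^2$ consecutive positions. The second and third central moments of $S_0$ both equal $\lambda$. By \eqref{eq:delta}, the mean of \eqref{eq:echo} is therefore $2\lambda$ if $t=s+w$, is $-2\lambda$ if $t=s$, and is $0$ in all other cases, including $t=s-w$.

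Each term involves at most four Poisson variables and vanishes if they all do, so its absolute moments of any fixed order are $O(\lambda)$. Each term shares variables with $O(1)$ others, so the sum splits into $O(1)$ sums of independent terms. For independent centered $X_i$ and fixed $p\ge2$, Rosenthal's inequality \cite{rosenthal} states that
\[
\mathbb E\Big|\sum_iX_i\Big|^p=O\Big(\Big(\sum_i\mathbb EX_i^2\Big)^{p/2}+\sum_i\mathbb E|X_i|^p\Big).
\]
The test thus errs with probability $O((\lambda b)^{-p/2})$, which is $o(G^{-2})$ for large $p$. W.h.p.\ it is correct for all $s$ and $t$.

Call a block of $b$ consecutive positions \emph{clean} if it meets no break. Clean blocks lie in contigs, so the decoder can test every ordered pair of them. An accepted pair links two contigs and gives their relative position. A connected set of contigs that is maximal under these links is a \emph{scaffold}.

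View $R_t$ as an $\ell\times\ell$ array of blocks, with \emph{rows} of adjacent blocks and \emph{stacks} of blocks spaced $w$ apart. By Lemma~\ref{lem:deep}(a), all but $O(1)$ rows and stacks are entirely clean. A clean row lies in one contig, and the blocks of a clean stack are linked. So all clean stacks of $R_t$ lie in one scaffold. Since $R_t$ and $R_{t+b}$ share a clean stack, this scaffold is the same for $t=0,b,2b,\dots$. The holes that it leaves in the genome have length $O(b)$.

The decoder takes any scaffold whose holes have length at most $\ell b/2$. For each hole, it knows the length and the arcs on both sides. It lists the itineraries that fit these data and make at most $K$ choices at breaks. There are $O(1)$ of them. The true one is listed by Lemma~\ref{lem:deep}(a). False passages occur only at breaks, so it is the only one listed by Lemma~\ref{lem:deep}(b). This recovers $\x$.

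\subsection{Recovering the reads}

Once $\x$ is known, so is $C_t$ at every unrepeated position. It remains to divide the counts of the repeated edges among their occurrences. Let $z=\min(w,\ell)$. For each $t$, the array
\[
\{t+i+jw:0\le i<z,\ |j|\le\ell^2\}
\]
contains fewer than $z$ repeated positions. If $w\ge\ell$, this follows from Lemma~\ref{lem:sparse}. If $w<\ell$, the sampling is shallow and the array is an interval of length at most $\rho$, so the claim follows from $d(A)<w$.

Consequently, for some $i=i^*$ no position of the array is repeated. There are also $\ell$ consecutive negative values of $j$ with no repeated position, and $\ell$ consecutive positive ones. Choose $a<0<a'$ from these two runs, and let
\[
\Sigma_i=\sum_{a<j\le a'}C_{t+i+jw}.
\]
We know $\Sigma_{i^*}$. By \eqref{eq:delta} and the minimum rule, we also know $\Sigma_i-\Sigma_{i-1}=S_{t+i+a'w}-S_{t+i+aw}$ for $1\le i<z$. Hence we know $\Sigma_0$. The decoder solves these $G$ linear equations for $C$, one for each $t$, together with \eqref{eq:table}.

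We claim that the solution is unique w.h.p. Otherwise, consider the support of a nonzero homogeneous solution. Each of its points $t$ is matched to another of its points, and the support also contains $t+jw$ for some $0<|j|\le\ell^2$. So there is an infinite sequence of matches $(s_i,t_i)$ with $s_{i+1}=t_i+j_iw$ and $0<|j_i|\le\ell^2$. Let
\[
\mathcal N=\{i+jw:|i|\le k,\ |j|\le2\ell^2\},
\]
and let $r$ be the first index with $t_r\in\{s_1,t_1,\dots,t_{r-1}\}+\mathcal N$. For $i<r$, the length-$k$ windows at $t_i$ and $s_{i+1}$ are disjoint from those at $s_1,t_1,\dots,s_i$. We bound the expected number of initial segments of such sequences using Lemma~\ref{lem:fresh}. Let $K'$ be a large constant.
\begin{itemize}
\item For $r>K'$, the first $K'$ matches give $\Ot(G(Gq^{-k})^{K'})$.
\item For $r=1$, we get $\Ot(Gq^{-k})$.
\item For $2\le r\le K'$, the window at $s_r$ has at least $\min(w,k)$ letters outside the windows of all earlier matches, and $t_r$ has $\Ot(1)$ choices. We get
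\[
\Ot\big(G(Gq^{-k})^{r-1}q^{-\min(w,k)}\big),
\]
which is $\Ot(G^2q^{-\min(L,2k)})$.
\end{itemize}
All three tend to zero by \eqref{eq:c1} and \eqref{eq:c2}. So $C$ is recovered, and the minimum rule gives $S$. Every step takes polynomial time, which proves the first part of Theorem~\ref{thm:main}.

\section{Outer Bound to Feasibility Region}\label{sec:outer}

It suffices to consider deterministic estimators. Passing to subsequences, we may assume that $k$, $\mu_1$ and $\mu_2$, divided by $\log G$, have limits in $[-\infty,\infty]$.

If $\lim k/\log G<1$, the usual counting argument applies. W.h.p.\ all counts are less than $G^2$, so the success probability is at most $o(1)+G\cdot G^{2q^{k+1}}q^{-G}=o(1)$. From now on, we assume that $q^k\ge G^{1-o(1)}$.

In the two remaining cases, we exchange the continuations of two copies of a repeat, as in \cite{ukkonen,ls}. Such exchanges may change lengths or split off cycles. We allow this, and count the resulting objects with the Chen--Fox--Lyndon factorization \cite[Ch.~5]{lothaire}. It gives a bijection, preserving the number of occurrences of each letter, between words of length $n$ and multisets of primitive cyclic words of total length $n$. (A cyclic word is primitive if it is not a power of a shorter word.)

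\subsection{The first margin}

Suppose that $\mu_1\le-\ep\log G$ for some $\ep>0$. We will find, inside the genome, an instance of the problem of \cite{ls} to which the following lemma applies.

\begin{lemma}\label{lem:pool}
Fix $\eta>0$. Let $n\to\infty$, $k=O(\log n)$ and $mn\le q^k\le mn^{2-\eta}$. For $m$ independent uniform words of length $n$, reveal the pooled multiset of their $(k+1)$-mers and the first and last $k$ letters of each word. Any list of $n^{O(m)}$ guesses computed from these data contains the $m$-tuple of words with probability $o(1)$.
\end{lemma}

\begin{IEEEproof}
The words contain $M=m\lfloor n/(k+2)\rfloor\le q^k$ disjoint windows of length $k+2$. Let $0$ and $1$ be two letters, and let $X$ count the $k$-mers $v$ for which both $0v0$ and $1v1$ appear among these windows. Then $\mathbb EX=\Omega(M^2q^{-k})=\Omega(mn^\eta/k^2)$. Multinomial counts are negatively associated \cite{dubhashi}, so the events for different $v$ are negatively correlated and ${\rm Var}\,X\le\mathbb EX$. Hence w.h.p.\ $X\ge r:=\lceil mn^{\eta/2}\rceil$. Call such tuples typical.

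A \emph{cover} consists of $m$ ordered walks and a multiset of primitive closed walks in the complete de Bruijn graph, with $m(n-k)$ edges in all. There are at most $(mn)^m$ choices for the lengths of the $m$ walks. For each choice there are $q^{mn}$ covers, by the factorization above.

In a typical tuple, fix $r$ of the $k$-mers $v$, with one occurrence each of $0v0$ and $1v1$. At any subset of them, exchange the continuations to obtain $0v1$ and $1v0$. Then replace each closed walk by copies of its primitive root. This yields $2^r$ covers with the same multiset of $(k+1)$-mers. They are distinct, because their multisets of $(k+2)$-mers differ. So on typical tuples, the revealed data take at most $q^{2km}(mn)^mq^{mn}2^{-r}$ values. Each tuple has probability $q^{-mn}$, so the success probability is at most $o(1)+n^{O(m)}2^{-r}=o(1)$.
\end{IEEEproof}

In the present case $k=O(\log G)$, so $L=O(w)$ by \eqref{eq:basic}. With $n=\lfloor1/\lambda\rfloor$, our assumptions give
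\[
G^{1-o(1)}\le q^k=O(G^{1-\ep}n/\sqrt c),\quad G^{\ep-o(1)}\le n\le G^{2/3}/c.
\]
Cut the genome into $\lfloor G/n\rfloor$ disjoint segments of length $n$. The coverage $C$ is constant on a segment if $S$ vanishes on it and on its translate by $-w$. These events have probability at least $e^{-2}$, and each depends on $O(1)$ others. By Chebyshev's inequality, w.h.p.\ $\Omega(G/n)$ of them occur. Poisson tail bounds also give $|C_t-c|\le\ell\sqrt c$ for all $t$ w.h.p. So we can use $S$ to select
\[
m=\big\lfloor\min\big(G/(n\ell^2\sqrt c),\ q^k/n\big)\big\rfloor\ge G^{1/3-o(1)}
\]
segments on which $C$ takes one and the same value. Note that $mn\le q^k$ and $mn^2q^{-k}\ge G^{\ep-o(1)}\ge n^{\ep/2}$.

Condition on $S$ and on all letters outside these segments. The segments are independent uniform words, and $Y$ is a function of the data revealed in Lemma~\ref{lem:pool}. An estimate of $\x$ up to rotation gives a list of $G=n^{O(1)}$ guesses for the segments. It is therefore correct with probability $o(1)$.

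\subsection{The second margin}

Finally, suppose that $\mu_1\ge-o(\log G)$ and $\mu_2\le-\ep\log G$. If $\lambda\le\frac12$, then \eqref{eq:h} gives $hw\ge c/\ln q\ge\log N$. This implies $c=O(\log G)$ and
\[
k+hw\ge\log(G^{1-o(1)}LN)\ge(2-o(1))\log G,
\]
a contradiction. So $\lambda>\frac12$ and $h=\Omega(1)$, and both $w$ and $L$ are $\Theta(\log G)$.

If $H\ge1$, let $\kappa=L-1$. Otherwise, let $\kappa=k+\lfloor\eta\log G\rfloor$, where the constant $0<\eta\le\ep/2$ is small enough that $\kappa<L$. In both cases $q^\kappa\ge G^{1+\Omega(1)}$ and
\[
\pi:=q^{-\kappa-H(L-1-\kappa)}\ge G^{-2+\ep/2}.
\]
Fix $M=\lfloor G/(4L)\rfloor$ positions at mutual distance at least $4L$. Two of them, $s$ and $t$, are \emph{twins} if the $\kappa$-mers starting there are equal, the letters preceding them differ, the letters following them differ, and
\begin{equation}\label{eq:twin}
S_{s-j}=S_{t-j}\qquad(1\le j\le L-1-\kappa).
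\end{equation}
This has probability $(1-1/q)^2\pi$. Disjoint pairs are independent. Two pairs that share a position are both twins with probability at most $\pi^{3/2}$, because $\sum_jp_j^3\le(\sum_jp_j^2)^{3/2}$ for any distribution $p$. The number of twin pairs thus has variance $O(M^2\pi+M^3\pi^{3/2})$, and is $\Theta(M^2\pi)$ w.h.p.

A third occurrence of the $\kappa$-mer of a twin pair overlaps at most one of the other two. By Lemma~\ref{lem:fresh}, the expected number of twin pairs with a third occurrence is $O(M^2\pi Gq^{-\kappa})=o(M^2\pi)$. So w.h.p.\ there are $r=\lceil G^{\ep/4}\rceil$ twin pairs whose $\kappa$-mers occur exactly twice.

Regard $(x_t,S_t)_t$ as a cyclic word whose letters are pairs. The \emph{weight} of a multiset of such words is the product of the probabilities of all its letters. Let $\mathcal S$ be the set of outcomes that have $r$ twin pairs as above and on which the estimator is correct. For each of them, fix $r$ such pairs, and \emph{switch} any subset of these pairs by making $t$ follow $s-1$ and $s$ follow $t-1$. The result is a multiset of cyclic words with total length $G$ and unchanged weight. Each word is primitive, since it contains a $(\kappa+2)$-mer, centered on a twin $\kappa$-mer, that occurs only once.

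Switching preserves the count table. Indeed, a read that crosses a cut changes only if it starts at $s-j$ or $t-j$ with $1\le j\le L-1-\kappa$. By \eqref{eq:twin}, these reads exchange their tails in pairs across a common $\kappa$-mer, and $\kappa\ge k$.

The switches can also be undone. From the multiset, compute the table and apply the estimator to obtain $\x$ up to rotation. The switched $\kappa$-mers are exactly the centers of the $(\kappa+2)$-mers that occur in the multiset but not in $\x$, and each occurs twice. So a multiset arises from at most $G$ choices of outcome and subset, one for each rotation. By the factorization, the multisets of primitive cyclic words of total length $G$ have total weight $1$. Therefore
\[
2^r\Pr(\mathcal S)\le G,
\]
and the success probability tends to zero. This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}

Under \eqref{eq:assume}, we have determined to first order when the $k$-mer counts of error-free, equal-length reads determine a uniformly random genome. In the interior of this region they also determine every read. The region includes values of $k$ between $\log G$ and $2\log G$, where replacing the counts by the exact multiplicities would make assembly impossible.

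Several questions remain. We have not treated depths at which some $k$-mers are missed, or the behavior within $o(\log G)$ of the boundary. Our decoders rely on exact counts and on an exactly common read length, and it would be useful to know how much sequencing error and trimming the echo can tolerate. It would also be interesting to find conditions in terms of the repeats of a given genome, in the spirit of \cite{bbt}.

\appendices

\section{Proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:junction}}\label{app:graph}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sparse}]
By \eqref{eq:rho}, the expected number of matches with $s-t\in B-B+[-k,k]$ is $\Ot(G\rho q^{-k})=o(1)$. If there is none, the partner of a repeated position in a translate of $B$ has a window disjoint from all length-$k$ windows starting in that translate. The probability that some translate contains $j$ repeated positions with disjoint windows and such partners is at most $G(|B|Gq^{-k})^j$. This is $o(1)$ for a large constant $j$. A maximal family of repeated positions with disjoint windows gives the required intervals.
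\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:junction}]
Sites have length $O(\rho)$, and windows starting in different sites are disjoint. We take union bounds only over configurations with these properties. For fixed $j$ and $r$, there are $O(G^j\rho^{2r-j})$ ways to place $r$ matches that touch $j$ sites.

(i) A tree of $j-1$ matches on $j$ sites has probability $q^{-k(j-1)}$, since the matches can be ordered so that each reaches a new site. The expected number of such trees is $O(G(G\rho q^{-k})^{j-1})$, which is $o(1)$ for a large constant $j$.

For (ii) and (iii), we show that a violation yields $j=O(1)$ matches on $j$ sites with probability $q^{-kj}$. The expected number of these configurations is $O((G\rho q^{-k})^j)=o(1)$.

(ii) Define the columns by a spanning tree of matches, and extend them to all letters of the windows involved. The tree only equates letters in the same column. Conditionally on its matches, different columns are independent and every letter is uniform. Revealing the columns from left to right shows that a further match between different columns has conditional probability $q^{-k}$.

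(iii) Call two different directed paths with the same ends a \emph{bubble}. By (ii), they have the same length. This length exceeds $k$, since a walk with at most $k$ edges is determined by its length and its ends. Cut both paths into pieces, each of which follows one site. Choose the bubble $(P,Q)$ and its cuts to minimize the number of pieces, and then the length. Then $P$ and $Q$ meet only at their ends.

Suppose that two pieces follow the same site. They share no edge, so one ends in a column $a$ and the other starts in a column $a'\ge a$. Say that the first lies on $P$, and let $Z$ be the stretch of the site from $a$ to $a'$. If the second lies on $Q$, then $P$ up to $a$ followed by $Z$, and $Q$ up to $a'$, form a bubble with fewer pieces. If the second lies on $P$, then either $Z$ is part of $P$ and the pieces can be merged, or $Z$ and the part of $P$ from $a$ to $a'$ form a bubble with fewer pieces. Each case contradicts minimality.

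So the $j$ pieces follow distinct sites, and their ends give a cycle of $j$ matches through these sites. The windows at the two ends of the bubble have no column in common. In every column, the letter equations therefore form a proper subgraph of the cycle, which is a forest. The $kj$ equations thus have probability $q^{-kj}$.

(iv) Consider the maximal runs of matches $(s+i,t+i)$ with $s$ in a given site $A$. By (ii), $t$ lies in another site. By (ii) and (iii), different runs lead to different sites. So there are $j=O(1)$ runs, with $d_1,\dots,d_j\le3\log G$ matches each, and $d(A)\le\sum_id_i$. The expected number of configurations with these parameters is
\[
O(G^{j+1}\rho^{j-1})\prod_{i=1}^jq^{-(k+d_i-1)}.
\]
Multiplying by $q^{\sum_id_i}$ and summing over $j\ge1$ and the $d_i$ gives $\Ot(G^2q^{-k})$. This bounds the expectation of $\sum_Aq^{d(A)}$ restricted to the preceding events, and Markov's inequality completes the proof.
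\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:deep}}\label{app:deep}

Identify each site with its first position. If the false passage from $s$ to $t$ is admissible, then $s$ and $t$ lie in one junction and
\begin{equation}\label{eq:level}
|C_s-C_t|\le2\ell^3 .
\end{equation}
The first condition depends only on $\x$, and the second only on $S$. We estimate them separately.

\emph{Junctions.} Fix $p=O(1)$ positions and a partition of them into $g$ classes. Consider the event that the conclusions of Lemmas~\ref{lem:sparse} and~\ref{lem:junction} hold, that these positions are sites, and that the classes are their classes by junction. This event has probability
\begin{equation}\label{eq:forest}
\Ot(q^{-k(p-g)}).
\end{equation}
Indeed, the $j=O(1)$ other sites of these junctions have at most $G^j$ choices. A spanning forest of matches then has $\Ot(1)$ choices and probability $q^{-k(p+j-g)}$, and $Gq^{-k}\le1$.

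\emph{Counts.} Suppose that $O(1)$ positions, including $s$, have been chosen, and that we sum over a new position $t$ subject to \eqref{eq:level}. If $t$ is at distance at least $w$ from the earlier positions, then $C_t$ is Poisson with mean $c$ and independent of their coverages. In that case \eqref{eq:level} has conditional probability $\Ot(1/\sqrt c)$. There are only $O(w)$ other choices of $t$, and $w\sqrt c\le\sqrt\Lambda\,w^{3/2}=O(G)$ by \eqref{eq:assume}. So the sum over $t$ contributes a factor $\Ot(G/\sqrt c)$.

\begin{IEEEproof}[Proof of (a)]
Fix a large constant $j$. If $K$ is large enough and $R_t$ meets more than $K$ breaks, then by Lemma~\ref{lem:junction}(i) it meets $j$ breaks in distinct junctions. Each has $\Ot(b)$ possible positions, and has a partner in its junction that satisfies \eqref{eq:level}. Summing over $t$, the expected number of such configurations is $\Ot(G\theta^j)=o(1)$.
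\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Take a shortest counterexample, with true itinerary $P$ and competitor $W$. The first and last passages of $W$ are false, since otherwise we could remove a common end arc. Mark both sites of every false passage of $W$. The first and last sites of $P$ are among them. Let there be $p\le2K$ marked sites, lying in $g$ junctions. Each of these junctions has at least two marked sites, so $p\ge2g$.

Form a directed multigraph $D$ on the $g$ junctions. It has an edge for every two marked sites that are consecutive among the marked sites along the genome and at distance at most $2\ell b$. This distance is the length of the edge. If there are $f$ edges, they join the marked sites into $r=p-f$ runs along the genome.

Between false passages, $W$ follows the genome. So both $P$ and $W$ induce directed walks in $D$. These walks have the same ends, and their lengths differ by $O(\ell)$. They are different, because each determines the arcs of its itinerary. The graph $D$ is connected, since $W$ visits all its vertices, and so its cycle rank $\nu=f-g+1$ is at least $1$. We have
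\[
p-g=r-1+\nu,\qquad f\le2(p-g)-r=r-2+2\nu .
\]

There are $O(1)$ combinatorial types of configuration. For a given type, the first run has $G$ positions and each edge has $\Ot(b)$ lengths. The itinerary $W$ moves between runs only through false passages. The runs can therefore be ordered so that each later run is tied to an earlier one by \eqref{eq:level}, and contributes a factor $\Ot(G/\sqrt c)$. With \eqref{eq:forest}, the expected number of configurations is at most
\begin{align}
&\Ot\big(G\,(G/\sqrt c)^{r-1}\,b^{r-2+2\nu}\,q^{-k(r-1+\nu)}\big)\nonumber\\
&\qquad=\Ot\big((G/b)\,\theta^{r-1}(b^2q^{-k})^\nu\big).\label{eq:count}
\end{align}
Since $cb=O(wG^{\ep/8})=o(G)$, we have $b^2q^{-k}=\theta b\sqrt c/G\le1$ and $Gb^3q^{-2k}=\theta^2cb/G\le\theta^2$. So \eqref{eq:count} is $o(1)$ when $\nu\ge2$.

If $\nu=1$, the fundamental group of $D$ is $\Z$. Directed walks never backtrack along an edge, so our two different walks are not homotopic. Their vectors of edge multiplicities therefore differ by a nonzero multiple of the unique cycle of $D$. Hence the signed sum of the edge lengths around this cycle is $O(\ell)$. Given the other lengths, one edge length then has only $O(\ell)$ choices. This removes a factor $b$ from \eqref{eq:count} and leaves $\Ot(Gq^{-k})=o(1)$.
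\end{IEEEproof}

\end{document}
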